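# A Separator Characterization of Linearizable Minimum Spanning Tree Problems of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial cost on the spanning trees of a graph is linearizable if it agrees with an affine cost on every spanning tree. We characterize the linearizable costs of every degree on every connected graph by finding all real polynomial equations that the spanning trees satisfy. Each set of $k$ vertices gives explicit equations of degree $k$, which we call separator equations. We prove that every valid equation of degree $d$ is a sum of multiples of these, with no term of degree above $d$. We also obtain a combinatorial formula for the dimension of the lifted spanning tree polytope of each order. For the quadratic minimum spanning tree problem on a simple biconnected graph with at least four vertices, it follows that the weak sum condition is necessary for linearizability exactly when the graph is 3-connected. This answers a question of Ćustić and Punnen. Finally, for fixed $d\ge2$, we recognize and linearize the linearizable costs of degree $d$ on any connected graph with $m$ edges in $O(m^d)$ arithmetic operations.

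**Key Words:** linearizable, quadratic minimum spanning tree, affine hull, vanishing ideal, vertex connectivity

## 1 Introduction

Let $G=(V,E)$ be a connected graph with vertex set $V=\{1,\dots,n\}$, $n\ge2$, and $m$ edges. We allow parallel edges but not loops. Let $X(G)\subseteq\{0,1\}^E$ be the set of incidence vectors of its spanning trees. For $F\subseteq E$, write $x(F)=\sum_{e\in F}x_e$ and $x^F=\prod_{e\in F}x_e$. The minimum spanning tree problem of order $d$ is

$$\text{minimize}\Big\{q(x)=\sum_{F\subseteq E,\ |F|\le d}q_Fx^F:\ x\in X(G)\Big\}.\tag{1}$$

The case $d=1$ is solved by the greedy algorithm. The case $d=2$ is the NP-hard quadratic minimum spanning tree problem (QMSTP) [2]. An instance of (1) is *linearizable* if there are $\hat c\in\mathbb R^E$ and $\kappa\in\mathbb R$ with

$$q(x)=\kappa+\sum_{e\in E}\hat c_ex_e\qquad\text{for all }x\in X(G).\tag{2}$$

Such instances reduce to the case $d=1$. They also give lower bounds for general instances, and the strongest bound of this type requires a spanning set of the linearizable costs [9].

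Linearizability is well understood for the quadratic assignment problem (QAP) [10, 17] and for shortest path problems of any fixed order on acyclic digraphs [4]. Much less is known for spanning trees. Ćustić and Punnen [7] characterized the linearizable QMSTP instances on graphs whose blocks are cliques, cycles, or complete bipartite graphs with both sides of size at least three. They asked for which biconnected graphs linearizability forces the *weak sum condition*, that $q_{ef}=\alpha_e+\alpha_f$ for some $\alpha\in\mathbb R^E$ and all $e\ne f$.

Waddell [16] identified the quadratic linearization problem with that of describing the affine hull of a lifted feasible set. For problem (1), the corresponding set is

$$P_d(G)=\big\{(x^F)_{1\le|F|\le d}:\ x\in X(G)\big\}.\tag{3}$$

Working with $P_2(G)$, he showed that no constant lower bound on the minimum degree makes the weak sum condition necessary. He suggested that 3-connectivity, or a minimum degree proportional to $n$, might do so.

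Our main result, Theorem 2.2, determines $\operatorname{aff}\{P_d(G)\}$ for every connected graph and every $d$. All valid equations come from one counting fact: a set $U$ of vertices cuts the graph into pieces, and a spanning tree distributes exactly $|U|-1$ surplus edges among them.

The proof passes to leading forms and counts dimensions, as in the theory of zonotopal algebras [1, 8]. Reineke, Rhoades and Tewari [14] applied that method to break divisors. These are vectors indexed by the vertices that are equinumerous with the spanning trees. The incidence vectors of the trees themselves lead to an arrangement of subspaces in place of an arrangement of hyperplanes. Our count for such arrangements was suggested by the results of Conca and Herzog [5] and Conca and Tsakiris [6] on products of linear ideals. The proof below does not depend on any of these works.

Section 2 states and proves the main result. Section 3 applies it to the QMSTP and to the question of [7] in every order. That section also shows that, in contrast with the QAP, no fixed level of the reformulation-linearization technique (RLT) solves all linearizable instances, and it ends with the recognition algorithm.

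## 2 A Separator Characterization of the Valid Equations

Let $R=\mathbb R[x_e:e\in E]$. A polynomial is *valid* if it vanishes on $X(G)$, and $I$ denotes the ideal of valid polynomials. The subscripts $k$ and $\le d$ select the homogeneous polynomials of degree $k$ and the polynomials of degree at most $d$, respectively. The linear equations of $\operatorname{aff}\{P_d(G)\}$ are the multilinear members of $I_{\le d}$, and

$$1+\dim\operatorname{aff}\{P_d(G)\}=\dim R_{\le d}/I_{\le d}.\tag{4}$$

### 2.1 Separator Equations

For $U\subseteq V$, let $E(U)$ be the set of edges with both ends in $U$. A *$U$-bridge* is one of the following:

- a single edge of $E(U)$, which has no inner vertices;
- the set of all edges meeting a component of $G-U$, whose *inner vertices* are the vertices of that component.

The $U$-bridges partition $E$. Let $b(U)$ be their number. For a $U$-bridge $B$, define the *surplus*

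$$s_B(x)=x(B)-(\text{number of inner vertices of }B).$$

**Definition 2.1.** *Let $U\subseteq V$ be nonempty, and assign nonnegative integers $\mu_B$ with sum $|U|$ to the $U$-bridges. The corresponding* separator polynomial *is*

$$g_{U,\mu}(x)=\prod_B\ \prod_{j=0}^{\mu_B-1}\big(s_B(x)-j\big).\tag{5}$$

*It has degree $|U|$. We do not require $G-U$ to be disconnected.*

**Lemma 2.1.** *Every separator polynomial is valid.*

*Proof.* Root a spanning tree at a vertex of $U$. The inner vertices of $B$ have distinct parent edges, all lying in $B$, so $s_B\ge0$. Also

$$\sum_Bs_B=(n-1)-(n-|U|)=|U|-1<\sum_B\mu_B.$$

Hence $s_B\in\{0,\dots,\mu_B-1\}$ for some $B$, and a factor of (5) vanishes. □

For example, taking $U$ to be the ends of an edge $e$ gives $x_e(x_e-1)=0$. Taking $U$ to be the vertex set of a cycle $C$ gives $x^C=0$. If $U$ consists of the two distinct neighbors of a vertex of degree two with edges $i,j$, we obtain $(x_i+x_j-1)(x_i+x_j-2)=0$. On binary vectors this is the equation $x_i+x_j-x_ix_j=1$ of [16].

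To state the dimension formula, put $\rho(A)=m-b(V\setminus A)$ for $A\subseteq V$, and let

$$\mathcal D(G)=\{a\in\mathbb Z_{\ge0}^V:\ a(V)=m-1,\ \ a(A)\le\rho(A)\ \text{ for all }A\subseteq V\}.\tag{6}$$

A set $A$ is *tight* for $a$ if $a(A)=\rho(A)$. An index is *active* if it is the largest element of a tight set. Let $\varepsilon(a)$ be the number of inactive indices.

**Theorem 2.2.** *Let $G$ be a connected graph and let $d\ge1$.*

*(a) A polynomial of degree at most $d$ is valid if and only if it can be written as $\sum_ih_ig_i$, where $h_i\in R$, each $g_i$ is a separator polynomial, and $\deg(h_ig_i)\le d$.*

*(b) An instance of (1) is linearizable if and only if $q$ is an affine function plus a sum as in (a).*

*(c) $\dim\operatorname{aff}\{P_d(G)\}=|\{a\in\mathcal D(G):\varepsilon(a)\le d\}|-1$.*

The degree bound is the substance of (a). It means that only sets $U$ with at most $d$ vertices are needed. For fixed $d$, the linearizable costs therefore have an explicit spanning set of polynomial size.

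In the terminology of Kálmán [11], $\mathcal D(G)$ is the set of hypertrees of the hypergraph formed by the stars of $G$. The sum $\sum_at^{\varepsilon(a)}$ is the exterior polynomial of that hypergraph. For $K_4$ it equals $1+5t+9t^2+t^3$, so the lifted sets of orders 1, 2 and 3 have dimensions 5, 14 and 15.

### 2.2 Two Counting Lemmas

Let $Z$ be a finite-dimensional real vector space, and let $S=S(Z)$ be the polynomial ring whose space of linear forms is $Z$. Let $Z_1,\dots,Z_n$ be subspaces of $Z$, where we now allow any $n\ge0$. For $A\subseteq[n]=\{1,\dots,n\}$, put

$$Z_A=\bigcap_{i\in A}Z_i,\qquad Z_\emptyset=Z,\qquad\rho(A)=\dim Z-\dim Z_A.$$

Writing $\langle\cdot\rangle$ for the generated ideal, define

$$J=\sum_{A:\ Z_A\ne0}\langle Z_A\rangle^{\,n-|A|},\qquad\mathcal D=\{a\in\mathbb Z^n_{\ge0}:\ a([n])=\dim Z,\ a(A)\le\rho(A)\ \forall A\}.\tag{7}$$

A zeroth power of an ideal means all of $S$. Tight sets, active indices and $\varepsilon$ are defined as above.

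The next lemma is classical when the $Z_i$ are hyperplanes. Its proof adapts the deletion–restriction argument used in that case [1].

**Lemma 2.3.** *For every $k\ge0$, we have $\dim(S/J)_k\le|\{a\in\mathcal D:\varepsilon(a)=k\}|$.*

*Proof.* We use induction on $n+\dim Z$. Suppose that $n=0$. If $Z\ne0$, then $J=S$. If $Z=0$, then $S=\mathbb R$ and $\mathcal D$ consists of the empty vector, which has $\varepsilon=0$. The bound holds in both cases.

Now let $n\ge1$. Let $J',\mathcal D',\varepsilon'$ belong to the family $Z_2,\dots,Z_n$ in $Z$. Since $\rho$ is nondecreasing, deleting the first coordinate is a bijection $a\mapsto a'$ from $\{a\in\mathcal D:a_1=0\}$ onto $\mathcal D'$. For such an $a$, if $A$ is tight then so is $A\setminus\{1\}$. Hence each index $i\ge2$ is active for $a$ exactly when it is active for $a'$. The index 1 is active exactly when $\rho(\{1\})=0$.

*Case 1: $Z_1=Z$.* Every $a\in\mathcal D$ has $a_1=0$ and $\varepsilon(a)=\varepsilon'(a')$. Since $Z_{A\cup\{1\}}=Z_A$, we have $J'\subseteq J$. The bound follows by induction.

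*Case 2: $Z_1\ne Z$.* Here

$$\varepsilon(a)=\varepsilon'(a')+1\qquad\text{whenever }a_1=0.\tag{8}$$

A real vector space is not a finite union of proper subspaces. We can therefore choose a linear functional $\lambda$ on $Z$ that vanishes on $Z_1$ but does not vanish identically on any $Z_A\not\subseteq Z_1$. Put $H=\ker\lambda$, and let $\partial$ be the derivation of $S$ that extends $\lambda$. It is a partial derivative in suitable coordinates, so it is surjective and has kernel $S(H)$.

Let $J'',\rho'',\mathcal D'',\varepsilon''$ belong to the family $Z_1\cap H,\dots,Z_n\cap H$ in $H$. Comparing the terms of (7) gives $J''\subseteq J$.

We claim that $J'\subseteq\partial J$. Consider a term $\langle Z_A\rangle^t$ of $J'$, so that $1\notin A$, $Z_A\ne0$ and $t=n-1-|A|$.

- If $Z_A\subseteq Z_1$, this is also the term of $J$ indexed by $A\cup\{1\}$. Since $\partial$ is surjective and annihilates $Z_A$, it maps this term onto itself.
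- Otherwise choose $z\in Z_A$ with $\lambda(z)=1$. Take as variables $z$ and a basis of $H$ that extends a basis of $Z_A\cap H$. Then $\partial=\partial/\partial z$. The ideal $\langle Z_A\rangle^t$ is spanned by the monomials of degree at least $t$ in the variables from $Z_A$. Integrating such a monomial in $z$ gives an element of $\langle Z_A\rangle^{t+1}\subseteq J$.

This proves the claim.

If $\partial f=\partial g$ with $g\in J$, then $f-g\in S(H)$. So the kernel of the map $S/J\to S/\partial J$ induced by $\partial$ is the image of $S(H)$. It follows that

$$\dim(S/J)_k\le\dim\big(S(H)/J''\big)_k+\dim(S/J')_{k-1}.\tag{9}$$

By (8), (9) and induction, it remains to prove the following. Decreasing the first coordinate by one is a bijection $a\mapsto a''$ from $\{a\in\mathcal D:a_1\ge1\}$ onto $\mathcal D''$, and it preserves the active indices.

By the choice of $\lambda$,

$$\rho''(A)=\begin{cases}\rho(A)-1,&\text{if }\rho(A\cup\{1\})=\rho(A),\\ \rho(A),&\text{otherwise.}\end{cases}\tag{10}$$

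Let $a\in\mathcal D$ with $a_1\ge1$. In the first case of (10) we have $a''(A)\le a(A\cup\{1\})-1\le\rho''(A)$. In the second we have $a''(A)\le a(A)\le\rho''(A)$. Thus $a''\in\mathcal D''$. Conversely, every set containing 1 falls under the first case, so increasing the first coordinate of a vector in $\mathcal D''$ by one gives a vector in $\mathcal D$.

If $A$ is tight for $a$, then (10) gives $a''(A)\ge\rho''(A)$, so $A$ is tight for $a''$. Now let $A\ne\emptyset$ be tight for $a''$. In the second case of (10), $A$ is tight for $a$. In the first case,

$$a(A\cup\{1\})\ge a''(A)+1=\rho(A\cup\{1\}).$$

So $A\cup\{1\}$ is tight for $a$, and it has the same largest element as $A$. The active indices therefore agree. □

The second lemma is a special case of a duality of Postnikov [12]; see also [11]. A short direct proof is given in the Appendix.

**Lemma 2.4.** $|\mathcal D(G)|\le|X(G)|$.

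### 2.3 Proof of the Characterization

*Proof of Theorem 2.2.* The *leading form* of a nonzero polynomial is its homogeneous part of highest degree. Let $I^*$ be the span of the leading forms of the members of $I$. It is a homogeneous ideal, and each nonzero member of $I^*_k$ is the leading form of a valid polynomial. Hence

$$\dim R_{\le d}/I_{\le d}=\sum_{k\le d}\dim(R/I^*)_k.\tag{11}$$

Every function on $X(G)$ is given by a polynomial, so $\dim R/I^*=|X(G)|$.

Let $L_U$ be the span of the forms $x(B)$ over all $U$-bridges $B$. The leading form of $g_{U,\mu}$ is $\prod_Bx(B)^{\mu_B}$. So the leading forms of the separator polynomials generate the ideal

$$\hat J=\sum_{\emptyset\ne U\subseteq V}\langle L_U\rangle^{|U|},\tag{12}$$

and $\hat J\subseteq I^*$ by Lemma 2.1. Every $L_U$ contains $\sigma=x(E)$. Taking $|U|=1$ shows that $\sigma\in\hat J$.

We apply Lemma 2.3 with $Z=R_1/\mathbb R\sigma$, so that $S=R/\langle\sigma\rangle$ and $\dim Z=m-1$. For $v\in V$, let $Z_v$ be the image of the space of linear forms whose coefficients are constant on the edges at $v$. A form has this property at every $v\in A$ exactly when its coefficients are constant on each $(V\setminus A)$-bridge. All of these spaces contain $\sigma$, so

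$$Z_A=L_{V\setminus A}/\mathbb R\sigma,\qquad\dim Z-\dim Z_A=m-b(V\setminus A).$$

In particular $Z_V=0$, because $G$ is connected. Comparing (7) with (6) and (12) gives $\mathcal D=\mathcal D(G)$ and $S/J=R/\hat J$. Lemmas 2.3 and 2.4 now yield

$$|X(G)|=\dim R/I^*\le\dim R/\hat J\le|\mathcal D(G)|\le|X(G)|.$$

Equality holds throughout. Therefore

$$I^*=\hat J,\tag{13}$$

and the bound of Lemma 2.3 is attained in every degree. Part (c) follows from (4) and (11).

For (a), sufficiency is Lemma 2.1. Conversely, let $p$ be a nonzero valid polynomial of degree $k\le d$. By (13), we can cancel its leading form by subtracting multiples $h_ig_i$ of separator polynomials, each of degree $k$. The remainder is valid and is zero or of smaller degree, so (a) follows by induction on $k$.

Finally, (2) says that $q$ minus an affine function is valid. Thus (b) follows from (a). □

## 3 Linearizable Spanning Tree Instances

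Section 3.1 makes Theorem 2.2 explicit for the QMSTP. Section 3.2 determines when the weak sum condition is necessary. Section 3.3 compares the separator equations with the RLT, and Section 3.4 gives the recognition algorithm.

### 3.1 The QMSTP on an Arbitrary Graph

Let $K(e)$ be the block of $G$ containing the edge $e$, and let $B_U(e)$ be the $U$-bridge containing $e$. Let $\mathcal U$ be the family of two-element sets $U$ for which $G-U$ is disconnected.

**Corollary 3.1.** *Let $G$ be simple and connected. A QMSTP instance on $G$ is linearizable if and only if there are numbers $\alpha_{e,K}$, indexed by edges and blocks, and symmetric matrices $\beta^U$ for $U\in\mathcal U$, indexed by the $U$-bridges, such that*

$$q_{ef}=\alpha_{e,K(f)}+\alpha_{f,K(e)}+\sum_{U\in\mathcal U}\beta^U_{B_U(e),B_U(f)}\qquad\text{for all }e\ne f.\tag{14}$$

*Proof.* By (13), the instance is linearizable exactly when its quadratic part lies in $\hat J_2$. This space contains every $x_e^2$, so membership depends only on the coefficients of the products $x_ex_f$ with $e\ne f$.

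Each $\{u\}$-bridge is a union of blocks. Conversely, the complement of a block is a disjoint union of bridges at the cut vertices in that block. So the terms of (12) with $|U|=1$ contribute the span of the products $x_e\,x(K)$ over all edges $e$ and blocks $K$.

A term with $|U|=2$ contributes the products $x(B)x(B')$ over pairs of $U$-bridges. If $U\notin\mathcal U$, then $L_U$ is spanned by $\sigma$ and at most one variable $x_e$. The products are then combinations of multiples of $\sigma$ and of $x_e^2$, and they can be omitted. Reading off the coefficient of $x_ex_f$ gives (14). □

### 3.2 When the Weak Sum Condition Is Necessary

Put $r=n-1$, and let $\mathcal F_d$ be the family of forests of $G$ with $d$ edges. Call the valid polynomials

$$x(E)-r,\qquad x_e^2-x_e\ \ (e\in E),\qquad x^C\ \ (C\text{ a cycle})$$

*elementary*. Let $N_d\subseteq I_{\le d}$ be the span of their multiples of degree at most $d$. For a simple graph and $d=2$, these give the cardinality equation and its products with the variables, which are the equations studied in [16].

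**Theorem 3.2.** *Let $G$ be connected and let $1\le d\le n-2$. The following are equivalent.*

*(i) $G$ is $(d+1)$-connected.*

*(ii) $I_{\le d}=N_d$.*

*(iii) The monomials $x^F$, $F\in\mathcal F_d$, are linearly independent as functions on $X(G)$.*

*If $G$ is biconnected, they are also equivalent to the following.*

*(iv) Whenever $\sum_{F\in\mathcal F_d}q_Fx^F$ is linearizable, there is $\alpha\in\mathbb R^E$ with $q_F=\sum_{e\in F}\alpha_e$ for all $F\in\mathcal F_d$.*

Statement (iii) says that the inclusion matrix of $d$-edge forests against spanning trees has full row rank. Rank questions of this kind were raised by Pouzet and Thiéry [13].

*Proof.* We first show that the monomials $x^F$, $F\in\mathcal F_d$, form a basis of $R_{\le d}/N_d$. Modulo $N_d$, every monomial of degree at most $d$ is congruent to zero or to $x^Y$ for a forest $Y$ with $|Y|\le d$. If $|Y|<d$, multiplying $x(E)-r$ by $x^Y$ gives

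$$(r-|Y|)\,x^Y\equiv\sum_{e\notin Y:\ Y\cup\{e\}\text{ a forest}}x^{Y\cup\{e\}}.$$

So the monomials span the quotient.

For independence, put $\gamma_j=\binom rj/\binom dj$ for $0\le j\le d$. For $F\in\mathcal F_d$, define a linear functional $\varphi_F$ on $R_{\le d}$ as follows. A monomial with support $Y$ is sent to $\gamma_{|Y|}$ if $Y\subseteq F$, and to zero otherwise. This functional annihilates the multiples of $x_e^2-x_e$ and of $x^C$. It also annihilates the multiples of $x(E)-r$, because $j\gamma_j+(d-j)\gamma_{j+1}=r\gamma_j$ for $j<d$. For $F'\in\mathcal F_d$, the value $\varphi_F(x^{F'})$ is nonzero exactly when $F'=F$. This proves the basis claim, and with it the equivalence of (ii) and (iii).

*(i) implies (ii).* By Theorem 2.2, it suffices to show that $g_{U,\mu}\in N_{|U|}$ whenever $1\le|U|\le d$. Since $G-U$ is connected, exactly one $U$-bridge has inner vertices. Modulo $x(E)-r$, its surplus equals $|U|-1-x(E(U))$. Substitute this expression into (5). The result involves only the variables of $E(U)$.

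At any forest in $E(U)$, the substituted surpluses are nonnegative integers with sum $|U|-1$. So the polynomial vanishes there, as in Lemma 2.1. Modulo $N_{|U|}$, reduce it to a combination of monomials $x^Y$ with $Y\subseteq E(U)$ a forest. This does not change its values on these forests. All coefficients must then be zero, since otherwise evaluation at a minimal $Y$ with nonzero coefficient would give a nonzero value.

*(ii) implies (i).* Suppose that $|U|\le d$ and that $G-U$ is disconnected. Let $B$ be a $U$-bridge with $c\ge1$ inner vertices, and let $\operatorname{rk}(Y)$ be the size of a largest forest in $Y$. Then

$$\operatorname{rk}(B)\le c+|U|-1\le r-1,\qquad\operatorname{rk}(E\setminus B)\le r-c.$$

Put $Y=E\setminus B$. If $\operatorname{rk}(Y)<d$, add edges to $Y$ until its rank equals $d$. In either case,

$$d\le\operatorname{rk}(Y)<r,\qquad\operatorname{rk}(Y)+\operatorname{rk}(E\setminus Y)-r\le d-1.$$

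Every spanning tree has between $r-\operatorname{rk}(Y)$ and $\operatorname{rk}(E\setminus Y)$ edges outside $Y$. Hence the polynomial

$$p(x)=\prod_{j=r-\operatorname{rk}(Y)}^{\operatorname{rk}(E\setminus Y)}\big(x(E\setminus Y)-j\big)$$

is valid. It has degree at most $d$ and satisfies $p(0)\ne0$. Choose $F\in\mathcal F_d$ with $F\subseteq Y$. Then $\varphi_F(p)=p(0)\ne0$, so $p\notin N_d$.

*Equivalence with (iv).* On $X(G)$ we have $1=x(E)/r$ and

$$\sum_{F\in\mathcal F_d}\Big(\sum_{e\in F}\alpha_e\Big)x^F=\binom{r-1}{d-1}\sum_{e\in E}\alpha_ex_e.\tag{15}$$

Thus every affine function on $X(G)$ has the form on the left of (15), and (iii) implies (iv).

Conversely, assume (iv) and let $\sum_Fq_Fx^F$ vanish on $X(G)$. It is linearizable, so $q_F=\sum_{e\in F}\alpha_e$ for some $\alpha$. By (15), $\sum_e\alpha_ex_e$ is valid. Since $G$ is biconnected, the implication from (i) to (iii) for $d=1$ gives $\alpha=0$. Hence every $q_F$ is zero. □

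The case $d=2$ answers the question of [7] and settles both suggestions of [16].

**Corollary 3.3.** *Let $G$ be simple and biconnected, with $n\ge4$. The weak sum condition is necessary for QMSTP linearizability on $G$ if and only if $G$ is 3-connected. In particular, it is necessary if the minimum degree exceeds $n/2$. For every $n\ge4$, it fails to be necessary on some such graph of minimum degree $\lfloor n/2\rfloor$.*

*Proof.* Any two edges of a simple graph form a forest, so the first claim is Theorem 3.2. If two vertices disconnect $G$, then a smallest remaining component has at most $(n-2)/2$ vertices, each of degree at most $n/2$. For the last claim, take cliques on $\lfloor n/2\rfloor+1$ and $\lceil n/2\rceil+1$ vertices that share exactly two vertices. □

### 3.3 A Limitation of the RLT

The level-1 RLT solves every linearizable instance of the QAP [17]. We show that no fixed level does so for the QMSTP.

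Start with the full description of the spanning tree polytope by its cardinality equation, subtour inequalities and bounds. The level-$k$ RLT relaxation [15] multiplies each constraint by each product

$$\pi(x)=\prod_{e\in Y_1}x_e\prod_{e\in Y_0}(1-x_e),\qquad Y_0\cap Y_1=\emptyset,\quad|Y_0|+|Y_1|\le k.$$

It then uses $x_e^2=x_e$ and replaces each monomial by a variable.

**Proposition 3.4.** *For every $k\ge1$, there is a linearizable QMSTP instance on a simple biconnected graph with $O(k^2)$ vertices whose level-$k$ RLT bound is strictly below the optimal value.*

*Proof.* Take two disjoint chains, each consisting of $k+1$ cliques of size $2k+3$ with consecutive cliques completely joined. Join a new vertex $u$ completely to the first clique of each chain, and a new vertex $v$ completely to the last. Let $B_1,B_2$ be the two $\{u,v\}$-bridges. The objective $s_{B_1}s_{B_2}$ is a separator polynomial, so it is zero on every spanning tree.

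Let $x^*$ be the incidence vector of the union of two subgraphs:

- a connected spanning subgraph of the first chain together with $u$ and $v$, having exactly one cycle, of length $2k+3$;
- a spanning tree of the second chain.

Then $x^*(E)=n-1$, $s_{B_1}(x^*)=2$ and $s_{B_2}(x^*)=-1$.

We claim that if $\ell$ is affine and $\pi\ell$ is valid, then $\pi(x^*)\ell(x^*)=0$. We may assume that $\pi(x^*)=1$, so $Y_1$ is a forest. Form $G'$ by contracting $Y_1$, deleting $Y_0$ and discarding loops. A discarded loop closes a cycle of length at most $k+1$ with $Y_1$, so it is not used by $x^*$. Hence $x^*$ satisfies the cardinality equation of $G'$.

Deleting a vertex of $G'$ corresponds to deleting a connected set of at most $k+1$ vertices of $G$. Such a set misses $u$ or $v$, and it leaves at least $k+2$ vertices in each clique. What remains stays connected when the at most $k$ edges of $Y_0$ are removed. So $G'$ is biconnected.

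Fix the contracted variables at one, and the deleted and discarded variables at zero. The resulting restriction of $\ell$ is valid for $G'$. By Theorem 3.2 with $d=1$, it is a multiple of the cardinality equation of $G'$. Hence $\ell(x^*)=0$, proving the claim.

Let $\bar y$ be the average of the lifted spanning trees, and let $y^*$ be the lift of $x^*$. By the claim, every RLT constraint either holds with equality at both points or holds strictly at $\bar y$. So $(1-\delta)\bar y+\delta y^*$ is feasible for small $\delta>0$. Its objective value is $-2\delta<0$. □

### 3.4 Recognizing Linearizable Instances

For fixed $d$, Theorem 2.2 reduces recognition to a linear system of polynomial size. We now give a direct algorithm whose running time is linear in the size of the full coefficient table $(q_F)_{|F|\le d}$. Arithmetic operations and table accesses have unit cost.

As in the shortest path algorithm of [4], we reduce a problem of order $d$ to linearly many problems of order $d-1$. We first treat arborescences, meaning spanning trees of a digraph that are directed away from a given root.

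**Lemma 3.5.** *Fix $d\ge1$. Consider a loopless rooted digraph with at most $M$ vertices and at most $M$ arcs, and a multilinear polynomial $p$ of degree at most $d$ in the arc variables $z_f$. One can decide in $O(M^d)$ operations whether $p$ vanishes on every arborescence.*

*Proof.* If some vertex is unreachable from the root, there is nothing to check. Otherwise a graph search gives an arborescence $T_0=\{t_1,\dots,t_N\}$, where $t_i$ enters $v_i$ and leaves the root or one of $v_1,\dots,v_{i-1}$. Let $\mathcal T_i$ be the set of arborescences containing $t_1,\dots,t_i$. Then $\mathcal T_0$ contains all arborescences and $\mathcal T_N=\{T_0\}$.

Let $f\ne t_i$ enter $v_i$. Form the digraph $D_f$ by deleting all arcs entering $v_1,\dots,v_i$ except $t_1,\dots,t_{i-1},f$. Its arborescences are the members of $\mathcal T_{i-1}$ that contain $f$. For each such $T$, we have $T-f+t_i\in\mathcal T_i$ and

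$$p(T)-p(T-f+t_i)=p_f(T).$$

Here $p_f$ is obtained from $\partial p/\partial z_f-\partial p/\partial z_{t_i}$ by setting the variables of all arcs entering $v_i$ to zero. It has degree at most $d-1$ and can be read from the table in $O(M^{d-1})$ operations.

By downward induction on $i$, the polynomial $p$ vanishes on $\mathcal T_0$ if and only if $p(T_0)=0$ and each $p_f$ vanishes on the arborescences of $D_f$. For $d\ge2$, this gives at most $M$ recursive calls. Each costs $O(M^{d-1})$, including the construction of $D_f$.

For $d=1$, each $p_f$ is a constant, and we need only know which $D_f$ have an arborescence. This happens exactly when the tail of $f$ is reachable from the root, in the original digraph, without passing through $v_i$. Necessity is clear. For sufficiency, follow such a path from its last vertex among the root and $v_1,\dots,v_{i-1}$. This shows that the tail of $f$, and hence $v_i$, is reachable in $D_f$. Any other vertex is then reached by following an original path from its last vertex among the root and $v_1,\dots,v_i$.

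The condition says that $v_i$ does not dominate the tail of $f$. The dominator tree can be computed in linear time [3], after which each test is a constant-time ancestor query. □

**Theorem 3.6.** *Fix $d\ge2$. On any connected graph with $m$ edges, one can decide whether an instance of (1) is linearizable, and find a linearization if it is, in $O(m^d)$ operations.*

*Proof.* Fix a spanning tree $T_0$. Define a graph $\Gamma$ on $E$ by joining $e\in T_0$ to $f\notin T_0$ whenever $T_0-e+f$ is a spanning tree. It can be built in $O(mn)$ operations. Choose a spanning tree of each component of $\Gamma$, and choose $\hat c$ so that

$$\hat c_f-\hat c_e=q(T_0-e+f)-q(T_0)$$

along the edges of these trees. There are fewer than $m$ such differences, and each takes $O(m^{d-1})$ operations. Put $\kappa=q(T_0)-\hat c(T_0)$.

Suppose that some linearization $(\kappa',c')$ exists. Then $c'$ satisfies the same difference equations, so $c'-\hat c$ is constant on each component $K$ of $\Gamma$. The fundamental cycle of each edge of $K\setminus T_0$ lies in $K$. Hence $x(K)\le|T_0\cap K|$ for all $x\in X(G)$, and summing over the components shows that equality always holds. The two affine functions therefore differ by a constant on $X(G)$, and they agree at $T_0$. So $(\kappa,\hat c)$ is also a linearization.

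It remains to test whether $q-\kappa-\sum_e\hat c_ex_e$ is valid. Choose a root, replace each edge by two opposite arcs, and substitute the sum of the two arc variables for $x_e$. Spanning trees correspond bijectively to arborescences, so Lemma 3.5 completes the test in $O(m^d)$ operations. □

## 4 Conclusions and Future Research

The polyhedral approach of [16] requires a description of the affine hull of the lifted feasible set. For spanning trees, Theorem 2.2 supplies this description on every connected graph and in every order, together with the dimension. For $d\le n-2$, the elementary equations suffice in order $d$ exactly when the graph is $(d+1)$-connected. In all cases, the remaining equations come from sets of at most $d$ vertices.

Two directions seem worth pursuing. The first is computational. Proposition 3.4 shows that quadratic separator equations can strengthen the RLT at any fixed level, and their effect on sparse networks should be measured. The second is structural. Our proof uses the vertex stars of a graph in an essential way. We do not know whether the equivalence of (i) and (iii) in Theorem 3.2, with vertical connectivity in place of vertex connectivity, holds for all matroids representable over $\mathbb R$.

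## 5 Appendix

*Proof of Lemma 2.4.* For any graph $G$ with at least one vertex, now possibly disconnected or with loops, define

$$\mathcal D^*(G)=\{a\in\mathbb Z^V:\ a(V)=|E|-1,\ \ a(U)\ge|E(U)|\ \text{ for all }U\subsetneq V\}.$$

For the graphs of Section 2 we have $\mathcal D(G)\subseteq\mathcal D^*(G)$. Indeed, if $a\in\mathcal D(G)$ and $U\subsetneq V$, then

$$a(U)\ge m-1-\rho(V\setminus U)=b(U)-1\ge|E(U)|.$$

We prove by induction on $|E|$ that $|\mathcal D^*(G)|$ is at most the number $\tau(G)$ of spanning trees. If $G$ has one vertex, both numbers are 1. If $G$ is disconnected, summing the inequalities over its components shows that $\mathcal D^*(G)$ is empty.

Otherwise choose an edge $e=uv$ with $u\ne v$. Call $a\in\mathcal D^*(G)$ *slack* if $a(U)>|E(U)|$ for every $U$ that contains $u$ but not $v$. Decreasing $a_u$ by one maps the slack vectors injectively into $\mathcal D^*(G\setminus e)$.

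For any other vector, replace the coordinates $a_u,a_v$ by the single coordinate $a_u+a_v-1$. This gives a member of $\mathcal D^*(G/e)$, where all edges other than $e$ are retained. Suppose that two non-slack vectors $a,\tilde a$ have the same image, with $\tilde a_u<a_u$. Choose $U$ containing $u$ but not $v$ with $a(U)=|E(U)|$. Then $\tilde a(U)<|E(U)|$, a contradiction. So this map is also injective, and

$$|\mathcal D^*(G)|\le\tau(G\setminus e)+\tau(G/e)=\tau(G).\qquad\square$$

## References

[1] F. Ardila and A. Postnikov. Combinatorics and geometry of power ideals. *Transactions of the American Mathematical Society*, 362(8):4357–4384, 2010.

[2] A. Assad and W. Xu. The quadratic minimum spanning tree problem. *Naval Research Logistics*, 39:399–417, 1992.

[3] A.L. Buchsbaum, L. Georgiadis, H. Kaplan, A. Rogers, R.E. Tarjan, and J.R. Westbrook. Linear-time algorithms for dominators and other path-evaluation problems. *SIAM Journal on Computing*, 38(4):1533–1573, 2008.

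[4] E. Çela, B. Klinz, S. Lendl, G. Woeginger, and L. Wulf. A linear time algorithm for linearizing quadratic and higher-order shortest path problems. *Mathematical Programming*, 2024. arXiv:2303.00569.

[5] A. Conca and J. Herzog. Castelnuovo–Mumford regularity of products of ideals. *Collectanea Mathematica*, 54(2):137–152, 2003.

[6] A. Conca and M.C. Tsakiris. Resolution of ideals associated to subspace arrangements. *Algebra & Number Theory*, 16, 2022. arXiv:1910.01955.

[7] A. Ćustić and A.P. Punnen. A characterization of linearizable instances of the quadratic minimum spanning tree problem. *Journal of Combinatorial Optimization*, 35:436–453, 2018.

[8] O. Holtz and A. Ron. Zonotopal algebra. *Advances in Mathematics*, 227(2):847–894, 2011.

[9] H. Hu and R. Sotirov. The linearization problem of a binary quadratic problem and its applications. *Annals of Operations Research*, 307:229–249, 2021.

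[10] S.N. Kabadi and A.P. Punnen. An $O(n^4)$ algorithm for the QAP linearization problem. *Mathematics of Operations Research*, 36(4):754–761, 2011.

[11] T. Kálmán. A version of Tutte's polynomial for hypergraphs. *Advances in Mathematics*, 244:823–873, 2013.

[12] A. Postnikov. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices*, 2009(6):1026–1106, 2009.

[13] M. Pouzet and N.M. Thiéry. Invariants algébriques de graphes et reconstruction. *Comptes Rendus de l'Académie des Sciences, Série I*, 333, 2001. arXiv:0812.3079.

[14] M. Reineke, B. Rhoades, and V. Tewari. Zonotopal algebras, orbit harmonics, and Donaldson–Thomas invariants of symmetric quivers. *International Mathematics Research Notices*, 2023. arXiv:2207.11861.

[15] H.D. Sherali and W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.

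[16] L. Waddell. A polyhedral characterization of linearizable quadratic combinatorial optimization problems. *Discrete Applied Mathematics*, 376:281–293, 2025.

[17] L. Waddell and W. Adams. Characterizing linearizable QAPs by the level-1 reformulation-linearization technique. *Discrete Optimization*, 51, 2024.
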